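# Generalized Nash Equilibria for Gas Transport with Nonlinear Friction

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a Cournot game with convex costs and bounded strategies in which the suppliers share a gas network. The network is governed by partial differential equations and is subject to pointwise bounds on pressure and flow. In contrast to earlier existence results, we neither linearize the friction law nor add viscosity. We first treat the friction-dominated model with prescribed flow directions and no pressure gain along the pipes, on a single pipe or on a network with controlled junctions. There, we prove that the feasible injection and withdrawal profiles form a convex set. For affine demand, every feasible game then has a variational equilibrium, without a Slater or coercivity condition, and one convex program yields all such equilibria. Nonlinear demand with concave revenues is covered under monotonicity or coercivity. For the semilinear hyperbolic model on a passive network, with affine demand, coercive costs, and compatible initial data, every feasible game has a generalized Nash equilibrium. An example shows that both convexity and the existence of a variational equilibrium can fail in this second model.

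## 1 Introduction

Equilibrium models are used to predict how firms with market power share an infrastructure. If the infrastructure limits what the firms can do together, the options of each firm depend on the decisions of its rivals, and the model is a generalized Nash equilibrium problem (GNEP). Among its solutions, the *variational equilibria* (VEs) are those at which scarce capacity has the same value for all firms. The usual existence proofs for them need a convex set of jointly feasible decisions.

In gas transport, this convexity is in doubt because pipe friction is nonlinear. Grimm, Hintermüller, Huber, Schewe, Schmidt, and Zöttl [10] introduced a Cournot game constrained by transient gas flow, in which friction is linearized and an artificial viscosity is added. Their main result, [10, Theorem 18.1], gives a VE for a single pipe and affine demand under a Slater condition and a coercivity condition. For identical firms, they obtain a VE from an optimization problem. They name the semilinear hyperbolic equations as a topic for further research.

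The present work removes the linearization and the viscosity. Theorem 4.1 treats two standard nonlinear models. It applies to feasible games with convex costs and bounded strategies, on any finite time horizon and with firms that may all differ.

* In the *friction-dominated model*, we assume that flow directions are prescribed, that gravity does not outweigh friction in descending pipes, and that junctions, if there are any, are controlled. We prove that the nonlinear shared constraint is then convex in the decisions of the firms. For affine demand, a VE exists without the Slater and coercivity conditions, the sales are unique, and the VEs are the solutions of one convex program. For nonlinear demand with concave revenues, either monotonicity or coercivity suffices for existence.
* In the *semilinear hyperbolic model*, we allow passive networks with cycles and flow reversal. For affine demand, coercive costs, and compatible initial data, a generalized Nash equilibrium exists. It has a multiplier common to all firms if a linearized Slater condition holds. Without any constraint qualification, an equilibrium with such a multiplier exists after almost every small widening of the bounds.

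The second conclusion is weaker than the first, and this cannot be avoided. We construct a hyperbolic instance on one pipe for which the variational inequality that defines a VE has no solution.

Three lines of research are related to these results. The first concerns games on gas networks. Dvurechensky et al. [6] carry the linearized viscous model over to acyclic networks coupled with an electricity market. They note that concave demand could be admitted, and they identify nonlinear friction as an obstacle to existence. Bongarti and Hintermüller [3] dispense with viscosity and obtain equilibria for *linear* hyperbolic systems, including linearized gas flow on trees. State-constrained control of the semilinear system by a single agent is studied in [2], and the difficulties that nonlinear stationary flow causes in market models are described in [9]. We know of no earlier existence result for the state-constrained game with nonlinear transient flow.

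The second line concerns the flow equations. Friction-dominated flow leads to a doubly nonlinear parabolic equation [1, 7], and its monotone dependence on the injections is studied in [13]. Our existence proof for it uses time discretization and Minty's monotonicity argument, both of which are classical. For the hyperbolic system we use a fixed point along characteristics, as in [11].

The third line is convex relaxation. Replacing the pressure loss equation by a conic inequality is a familiar device in gas optimization; see [17] for stationary flow. Our main new observation, Proposition 3.2, is that in the friction-dominated setting above this relaxation does not enlarge the set of feasible transient boundary flows. The closest idea known to us is that of Schmitt and Lygeros [16], who obtain an exact relaxation for a discrete traffic model with controlled merges from a concave and monotone representation of the dynamics; see also [15]. On the game-theoretic side, we use the Cournot potential of [14, 18] and Clarke's observation that almost every perturbed problem is calm [4].

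Section 2 sets up the game. Section 3 treats the flow equations and proves the convexity result. The main theorem is in Sect. 4 and the counterexample in Sect. 5. Section 6 concludes, and Appendix A collects auxiliary results.

**Notations** Subscripts $t$ and $x$ denote partial derivatives. We write $(\cdot,\cdot)$ for $L^2$ inner products and $\langle\cdot,\cdot\rangle$ for duality pairings. Products of spaces of bounded functions carry the maximum norm $\|\cdot\|_\infty$. The normal cone of a convex set $C$ is $N_C$, and $\operatorname{dom} g$ is the set on which $g$ is finite. Finally, $a^\pm:=\max\{\pm a,0\}$.

## 2 A GNEP Model with Nonlinear Gas Transport

Let $(V,E)$ be a finite directed graph without loops or isolated nodes. The sets of pipes entering and leaving a node $v$ are $\delta^{\rm in}(v)$ and $\delta^{\rm out}(v)$. In pipe $e$, the pressure $p^e$ and the mass flow $q^e$ solve

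$$p_t+q_x=0,\qquad b_e^2q_t+p_x+G_e(p,q)=0,\qquad G_e(p,q):=k_e\frac{q|q|}{p}+\gamma_ep \tag{1}$$

in $\Omega^e_T:=(0,L_e)\times(0,T)$. The constants $b_e\ge0$, $k_e>0$, and $\gamma_e\in\mathbb R$ describe inertia, friction, and slope. System (1) is the semilinear system in [10, Appendix C] after $x$ has been replaced by $Ax/c_s^2$, where $A$ is the cross-sectional area and $c_s$ is the speed of sound.

Given bounds $0<\underline p_e<\bar p_e$ and $\underline q_e<\bar q_e$, we require

$$(p^e,q^e)\in K_e:=[\underline p_e,\bar p_e]\times[\underline q_e,\bar q_e]\quad\text{a.e. in }\Omega_T^e. \tag{2}$$

The initial state $(p_0^e,q_0^e)$ takes values in $K_e$. A *nomination* $n=(n_v)_{v\in V}$ prescribes the net injections as functions of time:

$$\sum_{e\in\delta^{\rm out}(v)}q^e(0,\cdot)-\sum_{e\in\delta^{\rm in}(v)}q^e(L_e,\cdot)=n_v,\qquad v\in V. \tag{3}$$

We consider two settings, whose pipe equations are called ISO3 and ISO2 in [5].

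**Setting (FD): friction-dominated flow.** For each pipe, $b_e=0$ and

$$\underline q_e\ge0,\qquad G_e\ge0\ \text{ on }K_e. \tag{4}$$

The second condition is automatic for horizontal and ascending pipes. For descending pipes it reads $k_e\underline q_e^2\ge|\gamma_e|\bar p_e^2$. The initial condition is $p^e(\cdot,0)=p_0^e$, where $p_0^e$ is Lipschitz and $(p_0^e)'+G_e(p_0^e,q_0^e)=0$ a.e. Junctions are *controlled*: gas may be distributed in any way that satisfies (3) and

$$p^e(0,t)\le\kappa_v\,p^{e'}(L_{e'},t)\qquad\text{for }e\in\delta^{\rm out}(v),\ e'\in\delta^{\rm in}(v),\ t\in[0,T]. \tag{5}$$

Here $\kappa_v=1$ describes control valves, and $\kappa_v>1$ also permits compression up to the ratio $\kappa_v$.

**Setting (HY): hyperbolic flow.** For each pipe, $b_e>0$, and (4) is not assumed. Junctions are *passive*: all pipe ends at a node have the same pressure. The initial state $(p_0^e,q_0^e)$ is continuous and satisfies this condition. We write $n^0$ for the left-hand side of (3) evaluated at $q_0$. Solutions are continuous on the closed rectangles and satisfy (1) in the sense of distributions.

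For a single pipe, as in [10], both junction conditions are void. In either setting, a state is *admissible for $n$* if it satisfies (1)–(3) and the initial and junction conditions. Let $\mathcal N$ be the set of nominations that have an admissible state.

There are $M$ firms. Firm $i$ chooses its injections and sales

$$u_i=(q^{\rm in}_{i,v},q^{\rm out}_{i,v})_{v\in V}\in U:=L^2(0,T)^{2|V|}.$$

Without viscosity, only one boundary condition can be imposed at each pipe end. Thus, unlike in [10], pressures are part of the state and are not chosen by the firms. For a profile $u=(u_i,u_{-i})$, we set

$$Q_v:=\sum_{i=1}^Mq_{i,v}^{\rm out},\qquad n(u):=\sum_{i=1}^M(q_i^{\rm in}-q_i^{\rm out}).$$

With inverse demand functions $P_v$, firm $i$ solves

$$\min_{u_i}\ f_i(u_i,u_{-i}):=g_i(u_i)-\sum_{v\in V}\int_0^TP_v(t,Q_v)\,q_{i,v}^{\rm out}\,dt\qquad\text{s.t.}\quad n(u_i,u_{-i})\in\mathcal N. \tag{6}$$

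The function $g_i$ contains the costs and, through the value $+\infty$, the private constraints. The following is assumed throughout.

**Assumption.** *There is $u_{\max}>0$ with the following properties.*

1. *Each $g_i\colon U\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous, and $\operatorname{dom}g_i\subseteq U^{\rm box}:=\{u_i\in U\mid 0\le u_i\le u_{\max}\text{ a.e.}\}$.*
2. *Each $P_v(t,Q)$ is measurable in $t$ and continuously differentiable in $Q\in[0,Mu_{\max}]$, and $P_v$ and $\partial_QP_v$ are bounded.*
3. *The revenue $s\mapsto sP_v(t,s+s')$ is concave on $[0,u_{\max}]$ for all $v$, $t$, and $s'\in[0,(M-1)u_{\max}]$.*

Let $g(u):=\sum_ig_i(u_i)$. The set of feasible profiles is

$$X:=\{u\in\operatorname{dom}g\mid n(u)\in\mathcal N\}.$$

A profile $u^*\in X$ is a *generalized Nash equilibrium* if each $u_i^*$ solves (6) for $u_{-i}=u^*_{-i}$. Define $F=(F_1,\dots,F_M)\colon(U^{\rm box})^M\to U^M$ by

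$$F^{\rm in}_{i,v}(u):=0,\qquad F_{i,v}^{\rm out}(u):=-P_v(\cdot,Q_v)-q_{i,v}^{\rm out}\,\partial_QP_v(\cdot,Q_v).$$

This map is bounded, and it is continuous by dominated convergence. A profile $u^*\in X$ is a *variational equilibrium* if

$$(F(u^*),u-u^*)+g(u)-g(u^*)\ge0\qquad\text{for all }u\in X. \tag{7}$$

Concavity of the revenues gives, for $u_i\in\operatorname{dom}g_i$,

$$f_i(u_i,u^*_{-i})-f_i(u^*)\ge(F_i(u^*),u_i-u_i^*)+g_i(u_i)-g_i(u_i^*). \tag{8}$$

Hence every VE is a generalized Nash equilibrium.

## 3 Well-Posedness and Hidden Convexity of the Gas Flow Systems

We begin with one pipe in Setting (FD) and drop the index $e$. Let

$$W:=\{m\text{ Lipschitz on }[0,L]\times[0,T]\mid m_{xx}\in L^\infty(\Omega_T)\}.$$

By the first equation in (1), a state has a *cumulative flow* $m$ with

$$p=-m_x,\qquad q=m_t.$$

The second equation becomes $m_{xx}=G(p,q)$, so that $m\in W$ whenever (2) holds. The initial condition is understood as

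$$m(x,0)=m_0(x):=-\int_0^xp_0(s)\,ds.$$

The *boundary flows* $z=(z^0,z^L)$, which enter (3), are the time derivatives of $m(0,\cdot)$ and $m(L,\cdot)$. They inherit any constant bounds that $q$ satisfies a.e., since these bounds pass to the difference quotients of the continuous function $m$. The pressure is continuous up to the boundary by Lemma A.1.

By (4), we have $G(p,q)=kq^2/p+\gamma p$ on the box in (2). There, $G$ is nonnegative, convex, and strictly increasing in $q$. With $\pi_1$ and $\pi_2$ the projections onto $[\underline p,\bar p]$ and $[\underline q,\bar q]$, we extend it to $\mathbb R^2$ by

$$\widehat G(p,q):=G(\pi_1p,\pi_2q)+\arctan(q-\pi_2q).$$

The function $\widehat G$ is bounded, strictly increasing in $q$, and Lipschitz in each variable with some constant $\Lambda>0$.

Our first result says that additional pressure loss inside the pipe can only raise the inlet pressure and lower the outlet pressure.

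**Lemma 3.1 (Comparison of endpoint pressures)** *Let $m,\tilde m\in W$ have the same initial value, the states $(p,q)$ and $(\tilde p,\tilde q)$, and the boundary flows $z$ and $\tilde z$. Suppose that*

$$m_{xx}=\widehat G(p,q),\qquad\tilde m_{xx}\ge\widehat G(\tilde p,\tilde q)\qquad\text{a.e.},$$

*and let $\|z-\tilde z\|_\infty\le\eta$. Then there is $C=C(\Lambda,L,T)$ such that*

$$p(0,t)\le\tilde p(0,t)+C\eta,\qquad p(L,t)\ge\tilde p(L,t)-C\eta\qquad\text{for all }t\in[0,T]. \tag{9}$$

*If $\eta=0$, then also $\tilde m\le m$.*

*Proof.* Let $\ell$ be affine in $x$ and equal to $\tilde m-m$ at $x=0$ and $x=L$. Then $\ell(\cdot,0)=0$, $|\ell_t|\le\eta$, and $|\ell_x|\le2T\eta/L$. With $\nu:=\Lambda+1$ and $c:=\Lambda(1+2T/L)$, put

$$h(x):=c\,[\cosh(\nu(x-L/2))-\cosh(\nu L/2)].$$

This function is nonpositive, vanishes at both ends, and satisfies $h''\ge c+\Lambda|h'|$.

The function $w:=\tilde m-m-\ell+\eta h\in W$ vanishes at both ends and is nonpositive at $t=0$. Moreover,

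$$w_x=p-\tilde p-\ell_x+\eta h'. \tag{10}$$

Almost everywhere on $\{w_t>0\}$ we have $\tilde q>q-\eta$. On this set, the monotonicity of $\widehat G$ and (10) give

$$\begin{aligned}w_{xx}&\ge\widehat G(\tilde p,q-\eta)-\widehat G(p,q)+\eta h''\\&\ge-\Lambda|\tilde p-p|-\Lambda\eta+\eta h''\\&\ge-\Lambda|w_x|+\eta\,(h''-c-\Lambda|h'|)\ \ge\ -\Lambda|w_x|.\end{aligned}$$

Lemma A.2 yields $w\le0$, which proves the last claim. Since $w$ vanishes at both ends, we also get $w_x(0,t)\le0\le w_x(L,t)$. By (10), this is (9) with $C=2T/L+\|h'\|_\infty$. $\square$

Next, we solve the extended equation for boundary flows that are only measurable.

**Proposition 3.1** *Let $z^0,z^L\colon(0,T)\to[\underline q,\bar q]$ be measurable. There is exactly one $m\in W$ with initial value $m_0$, boundary flows $z$, and $m_{xx}=\widehat G(p,q)$ a.e. It satisfies $\underline q\le q\le\bar q$ a.e., and $p(\cdot,t)$ is nonincreasing for every $t$.*

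*Proof.* Uniqueness follows from Lemma 3.1 with $\eta=0$, applied in both directions. Once $\underline q\le q\le\bar q$ is known, (4) gives $p_x=-G(\pi_1p,q)\le0$. It remains to construct a solution with these flow bounds.

*Step 1.* Let $\tau=T/J$ with $J\in\mathbb N$, and let $t_j=j\tau$. Denote by $z_j^0$ and $z_j^L$ the averages of the boundary flows over $(t_{j-1},t_j)$. Starting from $(p_0,q_0)$, we solve successively

$$p_j'=-\widehat G(p_j,q_j),\qquad\tau q_j'=p_{j-1}-p_j,\qquad q_j(0)=z_j^0,\quad q_j(L)=z_j^L. \tag{11}$$

To see that this is possible, replace the last condition by $p_j(0)=s$. The resulting initial value problem has a unique solution on $[0,L]$, which depends continuously on $s$. Since $|p_j-s|\le L\|\widehat G\|_\infty$, we have $q_j(L)\to\mp\infty$ as $s\to\pm\infty$. So some $s$ gives $q_j(L)=z_j^L$.

We show by induction that $\underline q\le q_j\le\bar q$. This holds for $j=0$, as does the first equation in (11). Suppose that $\max q_j>\bar q$. The maximum is attained at an interior point $x_0$, where $q_j'(x_0)=0$ and hence $p_j(x_0)=p_{j-1}(x_0)$. Almost everywhere,

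$$\tau q_j''=\widehat G(p_j,q_j)-\widehat G(p_{j-1},q_{j-1})\ge\widehat G(p_j,q_j)-\widehat G(p_{j-1},\bar q).$$

The right-hand side is continuous and is positive at $x_0$. Thus $q_j$ is strictly convex near its maximum point, a contradiction. The lower bound follows in the same way at a minimum point.

*Step 2.* Let $(p^\tau,q^\tau):=(p_j,q_j)$ on $(t_{j-1},t_j]$ and $m^\tau:=m_0+\int_0^tq^\tau\,ds$. Then $\hat p^\tau:=-m^\tau_x$ is the piecewise linear interpolant in time of the $p_j$. The functions $m_t^\tau$ and $m^\tau_{xx}$ are bounded independently of $\tau$.

By Lemma A.1, a subsequence of $m^\tau$ converges uniformly to some $m\in W$ as $\tau\to0$, with $\hat p^\tau\to p$ uniformly and $q^\tau\to q$ weakly-$*$. As $p$ is uniformly continuous, also $p^\tau\to p$ uniformly. The limit has the required initial value and flow bounds. It has the boundary flows $z$ because $m^\tau(0,t_j)=m_0(0)+\int_0^{t_j}z^0\,dt$, and likewise at $x=L$. Furthermore,

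$$G^\tau:=\widehat G(p^\tau,q^\tau)=-p_x^\tau\to-p_x\qquad\text{weakly-}*. \tag{12}$$

*Step 3.* We identify the limit in (12). Let $0\le\varphi\in C_c^\infty(\Omega_T)$; all integrals below are over $\Omega_T$. We have $q_x^\tau=-\hat p_t^\tau$, and on the $j$th time interval

$$(p^\tau-\hat p^\tau)\hat p_t^\tau=(t_j-t)(\hat p_t^\tau)^2\ge0.$$

Integration by parts therefore gives

$$\int\varphi q^\tau p_x^\tau=-\int\varphi_xq^\tau p^\tau+\int\varphi p^\tau\hat p_t^\tau\ge-\int\varphi_xq^\tau p^\tau-\frac12\int\varphi_t(\hat p^\tau)^2.$$

The right-hand side converges to

$$-\int\varphi_xqp-\frac12\int\varphi_tp^2=\int\varphi qp_x.$$

This identity follows from $p_t=-q_x$ for smooth $m$, and by mollification for $m\in W$. Together with (12), we obtain $\limsup\int\varphi(q^\tau-q)G^\tau\le0$.

Since $\widehat G(p^\tau,q)\to\widehat G(p,q)$ in $L^\infty$, we also have $\int\varphi(q^\tau-q)\widehat G(p^\tau,q)\to0$. As $\widehat G$ is increasing and $\Lambda$-Lipschitz in $q$, it follows that

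$$\limsup\int\varphi\,|G^\tau-\widehat G(p^\tau,q)|^2\le\Lambda\limsup\int\varphi\,(q^\tau-q)\big(G^\tau-\widehat G(p^\tau,q)\big)\le0.$$

Thus $G^\tau\to\widehat G(p,q)$ in $L^2_{\rm loc}(\Omega_T)$, and (12) yields $m_{xx}=\widehat G(p,q)$. $\square$

We now return to the network. A family $(m^e)_{e\in E}$ in the spaces $W$ of the individual pipes is a *relaxed state for $n$* if it satisfies the initial conditions, (2), (3), (5), and

$$m^e_{xx}\ge G_e(-m_x^e,m_t^e)\qquad\text{a.e. in }\Omega_T^e,\quad e\in E. \tag{13}$$

Admissible states are those with equality in (13). A relaxed state has *margin* $\theta\ge0$ if every inequality in (2) and (5) holds with slack at least $\theta$.

**Proposition 3.2 (Hidden convexity)** *In Setting (FD), the following statements hold.*

1. *A nomination belongs to $\mathcal N$ if and only if it has a relaxed state.*
2. *A nomination that has a relaxed state with positive margin is an interior point of $\mathcal N$ in $L^\infty(0,T)^{|V|}$.*
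3. *The set $\mathcal N$ is convex and closed in $L^2(0,T)^{|V|}$.*

*Proof.* Let $\tilde m$ be a relaxed state for $\tilde n$ with margin $\theta\ge0$. Let $C\ge1$ be a constant for which Lemma 3.1 holds on all pipes, and set

$$\eta:=\frac{\theta}{C(1+\max_v\kappa_v)}.$$

We show that $\|n-\tilde n\|_\infty\le\eta$ implies $n\in\mathcal N$. For $\theta=0$, this is the nontrivial direction of the first statement. For $\theta>0$, it is the second statement.

At each node $v$, select one pipe end and change its boundary flow by $\pm(n_v-\tilde n_v)$, so that (3) holds for $n$. All boundary flows stay within their bounds because $\eta\le\theta$. On each pipe, let $m^e$ be the solution given by Proposition 3.1 for these flows. Its pressure is nonincreasing in $x$, so Lemma 3.1 gives

$$\underline p_e\le\tilde p^e(L_e,t)-C\eta\le p^e(L_e,t)\le p^e(x,t)\le p^e(0,t)\le\tilde p^e(0,t)+C\eta\le\bar p_e.$$

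Hence (2) holds. In particular, $\widehat G_e=G_e$ along this state, so that it solves (1). For $e\in\delta^{\rm out}(v)$ and $e'\in\delta^{\rm in}(v)$, we obtain

$$\begin{aligned}p^e(0,t)&\le\kappa_v\tilde p^{e'}(L_{e'},t)-\theta+C\eta\\&\le\kappa_vp^{e'}(L_{e'},t)-\theta+(1+\kappa_v)C\eta\ \le\ \kappa_vp^{e'}(L_{e'},t).\end{aligned}$$

Thus (5) holds as well, and $n\in\mathcal N$.

We turn to the third statement. Since $G_e$ is convex on $K_e$, a convex combination of relaxed states is a relaxed state for the same combination of the nominations. By the first statement, $\mathcal N$ is convex.

Finally, let $n^l\in\mathcal N$ converge to $n$ in $L^2$, and choose admissible states $m^l$. The derivatives $m^l_t$ and $m^l_{xx}$ are uniformly bounded, so a subsequence converges to some $m$ as in Lemma A.1. The initial conditions, (2), (5), and the time-integrated form of (3) pass to the limit.

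On each pipe and for each test function $\varphi\ge0$, the functional $(p,q)\mapsto\int\varphi\,G_e(p,q)$ is convex and continuous on the closed convex set of $K_e$-valued $L^2$ functions. It is therefore weakly lower semicontinuous, and

$$\int\varphi\,G_e(p,q)\le\liminf_l\int\varphi\,G_e(p^l,q^l)=\lim_l\int\varphi\,m^l_{xx}=\int\varphi\,m_{xx}.$$

So $m$ is a relaxed state for $n$, and $n\in\mathcal N$ by the first statement. $\square$

It remains to define the control-to-state map in Setting (HY). Let

$$Y:=\prod_{e\in E}C([0,L_e]\times[0,T])^2,\qquad\mathcal C:=\{n\in C([0,T])^{|V|}\mid n(0)=n^0\}.$$

Put $r_0:=\frac12\min_e\underline p_e$. For $0\le r\le r_0$, let $K^r\subset Y$ be the set of functions with values in $K_e+[-r,r]^2$ on each pipe $e$, and write $K:=K^0$. Choose cutoff functions $\chi_e\in C_c^\infty((0,\infty)\times\mathbb R)$ that equal one on $K_e+[-r_0,r_0]^2$.

**Lemma 3.2** *In Setting (HY), replace $G_e$ by $\chi_eG_e$. For every $n\in\mathcal C$, the system (1), (3) with its initial and junction conditions then has a unique solution $S(n)\in Y$. The map $S\colon\mathcal C\to Y$ is continuously Fréchet differentiable. For the original system with all bounds widened by $r\in[0,r_0]$, the set of feasible nominations is $\{n\in\mathcal C\mid S(n)\in K^r\}$.*

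*Proof.* First replace the nonlinear term by a given continuous function $f=(f^e)_{e\in E}$. The Riemann invariants $R_\pm:=p\pm b_eq$ then satisfy

$$(R_\pm)_t\pm b_e^{-1}(R_\pm)_x=\mp b_e^{-1}f^e. \tag{14}$$

For a pipe end $j$ at a node $v$, let $a_j$ be the invariant that arrives at the node and $d_j$ the one that leaves it. The pressure at this end is $(a_j+d_j)/2$, and the flow from the node into the pipe is $(d_j-a_j)/(2b_j)$. Thus, (3) and the equality of pressures are equivalent to

$$d_j=2p_v-a_j,\qquad p_v:=\frac{n_v+\sum_la_l/b_l}{\sum_l1/b_l}, \tag{15}$$

where the sums run over the pipe ends at $v$.

On a time interval of length at most $\min_eb_eL_e$, integration of (14) along characteristics determines the $a_j$ from $f$ and the state at the start of the interval. Then (15) gives the $d_j$, and (14) gives the whole solution. It is continuous because the node conditions hold at the start of the interval.

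Finitely many such steps yield a unique solution $S_0(n)+\mathcal Tf$ on $[0,T]$. Here $S_0$ is affine and continuous, and $\mathcal T$ is the linear solution operator for zero initial state and zero nomination. The same steps give

$$\|(\mathcal Tf)(\cdot,t)\|_\infty\le C\int_0^t\|f(\cdot,s)\|_\infty\,ds.$$

The nonlinear problem now reads

$$y=S_0(n)+\mathcal T\big((\chi G)(y)\big). \tag{16}$$

Each $\chi_eG_e$ is of class $C^1$ and has compact support. Hence the right-hand side of (16) is of class $C^1$ in $(n,y)$. For large $\nu$, it is a contraction in $y$, uniformly in $n$, with respect to the norm $\max_te^{-\nu t}\|y(\cdot,t)\|_\infty$. Banach's fixed point theorem and the implicit function theorem prove the first two claims. The last one holds because the original and the modified equations agree for states in $K^r$. $\square$

## 4 Analysis of the GNEP

We use three conditions on the market data. None of them is a standing assumption.

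* **(Aff)** $P_v(t,Q)=\beta_v(t)-\alpha_v(t)Q$ with $\alpha_v,\beta_v\in L^\infty(0,T)$ and $\alpha_v\ge\alpha_{\min}>0$.
* **(Mon)** $(F(u)-F(u'),u-u')\ge0$ for all $u,u'\in(U^{\rm box})^M$.
* **(Coe)** The sublevel sets of each $g_i$ are bounded subsets of $H^1(0,T)^{2|V|}$.

Condition (Aff) is the demand model of [10], and (Coe) corresponds to the coercivity assumed there. Under (Aff), the Cournot potential [14, 18] is

$$\Phi(u):=g(u)+\sum_{v\in V}\int_0^T\Big[\frac{\alpha_v}2\Big(Q_v^2+\sum_{i=1}^M(q_{i,v}^{\rm out})^2\Big)-\beta_vQ_v\Big]dt. \tag{17}$$

Expanding the square shows that $\Phi-f_i$ does not depend on $u_i$ on $\operatorname{dom}g$. The integral part of (17) is a convex quadratic functional with gradient $F$. In particular, (Aff) implies (Mon).

In Setting (HY), multipliers are defined through the derivative of $S$. Suppose that (Coe) holds, so that the strategies are continuous, and that the compatibility condition

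$$n(u)(0)=n^0\qquad\text{for all }u\in\operatorname{dom}g \tag{18}$$

is satisfied. Let $Z:=\{h\in C([0,T])^{2M|V|}\mid n(h)(0)=0\}$. For $u^*\in X$, put

$$y^*:=S(n(u^*)),\qquad D\colon Z\to Y,\quad Dh:=S'(n(u^*))\,n(h).$$

A *common multiplier* at $u^*$ is a measure $\mu\in N_K(y^*)\subset Y^*$ such that, for each $i$, the strategy $u_i^*$ minimizes

$$u_i\mapsto f_i(u_i,u_{-i}^*)+\big\langle\mu,D\big((u_i,u_{-i}^*)-u^*\big)\big\rangle$$

over $\operatorname{dom}g_i$. This is the nonlinear counterpart of the system (18.31) in [10].

**Theorem 4.1** *Let the Assumption of Sect. 2 hold, and let $X\neq\emptyset$.*

**(a)** *In Setting (FD), the set $X$ is convex, and the following statements hold.*

1. *If (Mon) or (Coe) holds, then a variational equilibrium exists.*
2. *If (Aff) holds, then variational equilibria exist and are exactly the minimizers of $\Phi$ on $X$. All of them have the same sales $(q_i^{\rm out})_{i=1}^M$.*
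3. *Suppose that $n(\bar u)$ has a relaxed state with positive margin for some $\bar u\in\operatorname{dom}g$. Then, for every variational equilibrium $u^*$, there is a common tariff $\lambda\in N_{\mathcal N}(n(u^*))\subset(L^\infty(0,T)^{|V|})^*$ such that each $u_i^*$ minimizes $f_i(u_i,u^*_{-i})+\langle\lambda,q_i^{\rm in}-q_i^{\rm out}\rangle$ over $\operatorname{dom}g_i$.*

**(b)** *In Setting (HY), assume (Aff), (Coe), and (18). Then the following statements hold.*

1. *The potential $\Phi$ attains its minimum on $X$, and every minimizer is a generalized Nash equilibrium.*
2. *A minimizer $u^*$ has a common multiplier if $y^*+D(\bar u-u^*)\in\operatorname{int}K$ for some $\bar u\in\operatorname{dom}g$.*
3. *For almost every $r\in(0,r_0)$, every minimizer of $\Phi$ in the game with $K$ replaced by $K^r$ has a common multiplier.*

*Proof.* Steps 1 and 2 prove (a), and Steps 3–5 prove (b). For a given $u^*\in X$, we write

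$$\psi(h):=(F(u^*),h)+g(u^*+h)-g(u^*).$$

This function is proper and convex, and $\psi(0)=0$. Each $g_i$ is bounded below, since it has a continuous affine minorant and a bounded domain. Under (Coe), the sublevel sets of $g$ are therefore bounded in $H^1$.

*Step 1.* In Setting (FD), the set $X$ is convex by Proposition 3.2. Fix $u^\circ\in X$, and choose $c>0$ with $|(F(u),u'-u'')|\le c$ for all $u,u',u''\in(U^{\rm box})^M$. Again by Proposition 3.2, the set

$$\mathcal X:=\{(u,s)\in U^M\times\mathbb R\mid n(u)\in\mathcal N,\ g(u)\le s\le g(u^\circ)+c\}$$

is nonempty, closed, bounded, and convex. The map $(u,s)\mapsto(F(u),1)$ is continuous on $\mathcal X$. Under (Mon) this map is monotone, and under (Coe) the set $\mathcal X$ is compact. In both cases, Lemma A.3 provides $(u^*,s^*)\in\mathcal X$ with

$$(F(u^*),u-u^*)+s-s^*\ge0\qquad\text{for all }(u,s)\in\mathcal X.$$

Let $u\in X$. If $g(u)\le g(u^\circ)+c$, we take $s=g(u)$ and use $s^*\ge g(u^*)$ to get $\psi(u-u^*)\ge0$. This applies in particular to $u^\circ$. If $g(u)>g(u^\circ)+c$, then

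$$\psi(u-u^*)=\psi(u^\circ-u^*)+(F(u^*),u-u^\circ)+g(u)-g(u^\circ)\ge0.$$

This proves (a.1).

Under (Aff), condition (Mon) holds, so a VE exists. Moreover, (7) is the necessary and sufficient optimality condition for minimizing the convex function $\Phi$ over the convex set $X$. If two minimizers had different sales, their midpoint would have a smaller value because $\alpha_v\ge\alpha_{\min}$. This proves (a.2).

*Step 2.* Let $u^*$ be a VE. We regard $\psi$ as a function on $L^\infty(0,T)^{2M|V|}$, and let $\omega$ be the indicator function of $\mathcal N-n(u^*)$ in $L^\infty(0,T)^{|V|}$. By (7), the point $h=0$ minimizes $\psi(h)+\omega(n(h))$. By Proposition 3.2, the function $\omega$ is convex and vanishes near $n(\bar u-u^*)$.

Lemma A.4 gives $\lambda\in N_{\mathcal N}(n(u^*))$ with $\psi(h)+\langle\lambda,n(h)\rangle\ge0$ for all $h$. Taking $h=(u_i,u_{-i}^*)-u^*$ and using (8), we obtain (a.3).

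*Step 3.* In Setting (HY), take a minimizing sequence for $\Phi$ on $X$. The integral part of (17) is bounded on $(U^{\rm box})^M$, so $g$ is bounded along this sequence. By (Coe), a subsequence converges uniformly to some $u^*$. Lower semicontinuity gives $u^*\in\operatorname{dom}g$ and $\Phi(u^*)\le\inf_X\Phi$.

Since $S$ is continuous and $K$ is closed, Lemma 3.2 shows that $u^*\in X$. A feasible deviation of firm $i$ changes $f_i$ and $\Phi$ by the same amount. Hence every minimizer is an equilibrium, which proves (b.1).

*Step 4.* Let $u^*$ be a minimizer, and regard $\psi$ as a function on $Z$. For $h\in\operatorname{dom}\psi$ and $\theta\downarrow0$, the convexity of $g$ and Lemma 3.2 give

$$\begin{aligned}\Phi(u^*+\theta h)-\Phi(u^*)&\le\theta\psi(h)+O(\theta^2),\\ y_\theta:=S(n(u^*+\theta h))&=y^*+\theta Dh+o(\theta).\end{aligned} \tag{19}$$

If $y^*+Dh\in\operatorname{int}K$, then $y_\theta=(1-\theta)y^*+\theta(y^*+Dh+o(1))$ lies in $K$ for small $\theta$. Minimality and (19) then imply $\psi(h)\ge0$.

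If only $y^*+Dh\in K$, we apply this to $(1-s)h+s(\bar u-u^*)$ with $0<s<1$. Convexity yields $(1-s)\psi(h)+s\psi(\bar u-u^*)\ge0$, and $s\downarrow0$ gives $\psi(h)\ge0$.

Thus $h=0$ minimizes $\psi(h)+\omega(Dh)$, where $\omega$ is now the indicator function of $K-y^*$. It vanishes near $D(\bar u-u^*)$. Lemma A.4 gives $\mu\in N_K(y^*)$ with

$$\psi(h)+\langle\mu,Dh\rangle\ge0\qquad\text{for all }h\in Z. \tag{20}$$

Together with (8), this proves (b.2).

*Step 5.* For $r\in(0,r_0)$, let

$$\vartheta(r):=\min\{\Phi(u)\mid u\in\operatorname{dom}g,\ S(n(u))\in K^r\}.$$

The minimum exists by the argument of Step 3. The function $\vartheta$ is nonincreasing and hence differentiable almost everywhere. Fix a point $r$ of differentiability. There is $c>0$ such that $\vartheta(r+s)\ge\vartheta(r)-cs$ for all small $s\ge0$.

Let $u^*$ be any minimizer for this $r$, and let $d(y)$ be the distance in $Y$ from $y$ to $K^r$. For $h\in\operatorname{dom}\psi$ and small $\theta$, the state $y_\theta$ lies in $K^{r+d(y_\theta)}$, and $d(y_\theta)\to0$ as $\theta\downarrow0$. The function $d$ is convex and Lipschitz, and $d(y^*)=0$. Therefore

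$$\Phi(u^*+\theta h)-\Phi(u^*)\ge-c\,d(y_\theta)\ge-c\,\theta\,d(y^*+Dh)+o(\theta).$$

With (19), this gives $\psi(h)+c\,d(y^*+Dh)\ge0$.

We apply Lemma A.4 to the continuous convex function $\omega:=c\,d(y^*+\cdot)$. It vanishes on $K^r-y^*$, so $\partial\omega(0)\subseteq N_{K^r}(y^*)$. We obtain (20) for some $\mu\in N_{K^r}(y^*)$, and (8) proves (b.3). $\square$

Part (a) covers the profit functions and private constraints of the model (18.4) in [10] with no regularization term at all.

**Corollary 4.1** *In Setting (FD), assume (Aff). Let*

$$g_i(u_i)=\sum_{v\in V}\int_0^Tc_{i,v}\,q_{i,v}^{\rm in}\,dt,\qquad c_{i,v}\in L^\infty(0,T),$$

*on the set defined by finite nonnegative capacities through*

$$0\le q_{i,v}^{\rm in}\le\bar q_{i,v}^{\rm in},\qquad0\le q_{i,v}^{\rm out}\le\bar q_{i,v}^{\rm out},\qquad\sum_{v\in V}\int_0^T(q_{i,v}^{\rm out}-q_{i,v}^{\rm in})\,dt\le0,$$

*and let $g_i=+\infty$ elsewhere. If $X\ne\emptyset$, then the convex program*

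$$\min_{u,m}\ \Phi(u)\qquad\text{s.t.}\quad m\text{ is a relaxed state for }n(u) \tag{21}$$

*has a solution. The $u$-components of its solutions are exactly the variational equilibria of the game with the nonlinear equations (1).*

*Proof.* The functions $g_i$ satisfy the Assumption. By Proposition 3.2, the profiles in $\operatorname{dom}g$ that occur in feasible points of (21) are exactly those in $X$. The claim follows from Theorem 4.1(a.2). $\square$

The only nonlinear constraint in (21) is the pointwise rotated second-order cone constraint $k_eq^2\le p\,(-p_x-\gamma_ep)$. A physical state is recovered by solving (1) on each pipe with the boundary flows of $m$.

*Remark 4.1* The hypothesis $X\neq\emptyset$ is necessary for any equilibrium. It holds for every $T$ if the initial state is an admissible steady state whose nomination the firms can sustain. This state may touch the bounds.

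*Remark 4.2* Condition (Mon) also holds if $P_v(t,\cdot)$ is convex and $Q\mapsto QP_v(t,Q)$ is concave. This is the convex-concave situation of [8]. To verify it, fix $t$ and $v$, and for sales vectors $s,s'\in[0,u_{\max}]^M$ put

$$\Psi(s,s'):=\sum_is_i'\,P\Big(s_i'+\sum_{j\ne i}s_j\Big)-\Big(\sum_js_j\Big)P\Big(\sum_js_j\Big).$$

This function is convex in $s$, concave in $s'$, and zero on the diagonal, where its two partial gradients are $F^{\rm out}$ and $-F^{\rm out}$. Hence

$$F^{\rm out}(s')\cdot(s-s')\le\Psi(s,s')\le F^{\rm out}(s)\cdot(s-s').$$

An example is $P_v(t,Q)=\beta_v(t)(1+Q)^{-a}$ with bounded $\beta_v\ge0$ and $0<a\le1$.

## 5 Test Case: The Influence of Inertia on Equilibria

We now show that the equilibrium in Theorem 4.1(b) cannot always be chosen to satisfy (7). In the instance below, two pressure pulses collide inside a pipe. An earlier oscillation of the outflow damps both pulses, whatever its sign. The upper pressure bound can therefore hold for both signs and fail for their average.

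**Proposition 5.1** *For every $M\ge1$, there is an instance of Setting (HY) with one horizontal pipe, a stationary initial state, $\underline q>0$, and $M$ identical firms that has the following properties. The hypotheses of Theorem 4.1(b) hold, and some feasible profile has its state in $\operatorname{int}K$. Nevertheless, $\mathcal N$ is not convex, and no variational equilibrium exists.*

*Proof. Step 1.* Let $b=L=T=1$ and $\gamma=0$, and let $k>0$ be small. We take the stationary initial state $q_0=2$, $p_0(x)=\sqrt{100-8kx}$ and the box $[9,\bar p]\times[\frac12,4]$. The bound $\bar p\in(11,13)$ is chosen below. The cutoff in Lemma 3.2 can be fixed independently of $k$ and $\bar p$.

Let $\phi$ be the symmetric tent function with support $[\frac14,\frac12]$ and maximum $1$. Let $\zeta(\xi):=\frac14\sin(8\pi\xi)$ on $[0,\frac14]$ and $\zeta:=0$ elsewhere. For $|s|\le1$, consider the inflow and outflow

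$$z^s:=(2+\phi,\ 2-\phi-s\zeta).$$

For $k=0$, and with $\xi:=t+x-1$, the corresponding solution $y^s=(p^s,q^s)$ is

$$p^s=10+\phi(t-x)+\phi(\xi)+s\zeta(\xi),\qquad q^s=2+\phi(t-x)-\phi(\xi)-s\zeta(\xi).$$

It takes values in $[\frac{39}4,12]\times[1,\frac{13}4]$. On the set

$$\Omega_\diamond:=\{(x,t)\mid t-x\in[\tfrac14,\tfrac12],\ \xi\in[\tfrac14,\tfrac12]\}\subset[0,1]^2,$$

the state $y^s$ does not depend on $s$, and $p^s$ attains the value $12$. Outside $\Omega_\diamond$, we have $p^s\le\frac{45}4$.

Let $y^{s,k}=(p^{s,k},q^{s,k})$ be the solution from Lemma 3.2 for $k>0$. The change of the initial state contributes to (16) a term of order $k$ that is independent of $s$. Hence, in the norm of $Y$, we have $y^{s,k}=y^s+O(k)$ and

$$y^{s,k}-y^{0,k}=y^s-y^0+k\,\mathcal Tf^s+O(k^2),\qquad f^s:=\frac{(q^s)^2}{p^s}-\frac{(q^0)^2}{p^0}. \tag{22}$$

In particular, $p^{s,k}$ attains its maximum in $\Omega_\diamond$ if $k$ is small.

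*Step 2.* Let $s=\pm1$. We compute the pressure component of $\mathcal Tf^s$ at $(x,t)\in\Omega_\diamond$ from (14). The initial data are zero, and the boundary conditions are $R_+=R_-$ at both ends. The source $f^s$ vanishes outside the strip $0<\xi<\frac14$. We trace the two invariants backward in time.

* The characteristic of $R_+$ crosses the whole strip and reaches the inlet at time $t-x$. After reflection it stays in $\{\xi<0\}$ until time zero.
* The characteristic of $R_-$ stays in $\{\xi\ge\frac14\}$ and reaches the outlet at time $t+x-1$. After reflection it crosses the whole strip along a line on which the term $\phi(t-x)$ vanishes, and then reaches time zero.

Along both crossings, $d\xi=2\,dt$. The pressure component $(R_++R_-)/2$ therefore equals $-\frac12[I(\phi(t-x))+I(0)]$, where

$$I(c):=\frac12\int_0^{1/4}\big[H_c(s\zeta(\xi))-H_c(0)\big]\,d\xi,\qquad H_c(a):=\frac{(2+c-a)^2}{10+c+a}.$$

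For $c\in[0,1]$ and $|a|\le\frac14$, we have $H_c''(a)=2(12+2c)^2/(10+c+a)^3>0$. The function $\zeta$ is nonconstant and has mean zero, so Jensen's inequality gives $I(c)>0$. By (22),

$$p^{s,k}\le p^{0,k}-\tfrac k2I(0)+O(k^2)\qquad\text{on }\Omega_\diamond.$$

We can thus fix a small $k$ and choose $\bar p$ with

$$\max p^{1,k}<\bar p,\qquad\max p^{-1,k}<\bar p,\qquad\bar p<\max p^{0,k}.$$

Then $y^{\pm1,k}\in\operatorname{int}K$, whereas $y^{0,k}\notin K$. By Lemma 3.2, the flows $z^{1}$ and $z^{-1}$ are feasible and their midpoint is not. So $\mathcal N$ is not convex.

*Step 3.* The firms inject only at the inlet and sell only at the outlet. Let each $g_i$ be the indicator function of the segment $\{z^s/M\mid|s|\le1\}$, and let

$$P(t,Q):=(1+1/M)(2-\phi(t))-Q.$$

Then the Assumption, (Aff), (Coe), and (18) hold. A profile is described by $(s_1,\dots,s_M)\in[-1,1]^M$. With $\bar s$ the mean of the $s_i$, its total flows are $z^{\bar s}$, and $F_i^{\rm out}=-(\bar s+s_i/M)\zeta$ at the outlet.

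Suppose that such a profile is a VE. Testing (7) with the feasible profiles $(1,\dots,1)$ and $(-1,\dots,-1)$ gives

$$\sum_{i=1}^M(\bar s+s_i/M)(\pm1-s_i)\ge0.$$

Adding the two inequalities yields $M\bar s^2+M^{-1}\sum_is_i^2\le0$. Hence $\bar s=0$, and the profile is infeasible by Step 2. This is a contradiction. $\square$

## 6 Conclusion

Equilibria of the gas market game can be obtained without linearizing friction. In the friction-dominated setting with (4) and controlled junctions, the shared constraint is convex in the decisions of the firms, although the state equation is nonlinear. With affine demand, feasibility is then enough for a variational equilibrium, and a convex program describes all of them. With inertia, convexity and variational equilibria can be lost already on one pipe. Feasible games with affine demand, coercive costs, and compatible data still have generalized Nash equilibria.

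Our convexity proof does not cover flow reversal or passive junctions. In the hyperbolic setting, we have not treated nonlinear demand or costs that are not coercive. These cases are left open.

## A Fundamental Results

We first prove two facts about the space $W$ and then state two standard results of convex analysis.

**Lemma A.1** *For $m\in W$, the derivative $m_x$ exists and is continuous on $[0,L]\times[0,T]$. Suppose that a sequence $m^l\in W$ has a common initial value and that $m_t^l$ and $m_{xx}^l$ are bounded in $L^\infty$. Then there are $m\in W$ and a subsequence along which $(m^l,m_x^l)\to(m,m_x)$ uniformly and $(m_t^l,m_{xx}^l)\to(m_t,m_{xx})$ weakly-$*$.*

*Proof.* By continuity of $m$, every section $m(\cdot,t)$ lies in $W^{2,\infty}(0,L)$, with second derivative bounded by $\|m_{xx}\|_\infty$. For $f\in W^{2,\infty}(0,L)$ and $0<h\le L$, the mean value theorem gives

$$\|f'\|_\infty\le\frac2h\|f\|_\infty+h\|f''\|_\infty.$$

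We apply this to $f=m(\cdot,t)-m(\cdot,s)$ with $h=L\sqrt{|t-s|/T}$. It follows that $m_x$ is Hölder continuous in $t$ with exponent $\frac12$. It is also Lipschitz in $x$. Both constants depend only on $L$, $T$, $\|m_t\|_\infty$, and $\|m_{xx}\|_\infty$. The theorems of Arzelà–Ascoli and Banach–Alaoglu complete the proof. $\square$

The next lemma is a one-dimensional maximum principle of Aleksandrov–Bakelman type. Its proof uses the parabolic normal map of Krylov and Tso; see [19]. We give the argument because our equation degenerates at zero flow.

**Lemma A.2 (Maximum principle)** *Let $w\in W$ be nonpositive at $t=0$, $x=0$, and $x=L$. If $w_{xx}\ge-\Lambda|w_x|$ a.e. on $\{w_t>0\}$ for some $\Lambda>0$, then $w\le0$.*

*Proof.* Suppose that $\max w>0$. Let $\nu:=\Lambda+1$ and $v:=w+\eta(e^{\nu x}-e^{\nu L})$, where $\eta>0$ is so small that $H:=\max v>0$. Then $v\le0$ on the three given sides, and

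$$v_{xx}\ge\eta-\Lambda|v_x|\qquad\text{a.e. on }\{v_t>0\}. \tag{23}$$

Choose $\rho>0$ with $2\Lambda\rho<\eta$ and $\rho L\le H/5$. By continuity, there is a closed rectangle $\Omega'\subset\Omega_T$ such that $v<H/5$ on its bottom and lateral sides and $v>4H/5$ at one of its points. The standard mollifications $v^l$ of $v$ have the same two properties for large $l$.

Let $|a|\le\rho$ and $2H/5\le h\le3H/5$. The function $v^l-ax-h$ is negative on these three sides and positive somewhere in $\Omega'$. At one of its zeros with the smallest time coordinate, we have

$$v_x^l=a,\qquad v^l-xv_x^l=h,\qquad v_t^l\ge0,\qquad v^l_{xx}\le0.$$

The map $(x,t)\mapsto(v_x^l,\,v^l-xv_x^l)$ has the Jacobian determinant $v_t^lv_{xx}^l$. Let $\chi\colon\mathbb R\to[0,1]$ be continuous, equal to one on $[-\rho,\rho]$, and zero outside $[-2\rho,2\rho]$. The pairs $(a,h)$ fill a rectangle of area $2\rho H/5$, so the area formula gives

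$$\frac{2\rho H}5\le\int_{\Omega'}(v_t^l)^+\,(v_{xx}^l)^-\,\chi(v_x^l)\,dx\,dt.$$

The three derivatives are uniformly bounded and converge a.e. to those of $v$. By dominated convergence, the inequality also holds for $v$. But (23) and $2\Lambda\rho<\eta$ show that the integrand for $v$ vanishes a.e., a contradiction. $\square$

**Lemma A.3** *Let $C$ be a nonempty, closed, bounded, and convex subset of a Hilbert space $\mathcal H$, and let $\mathcal A\colon C\to\mathcal H$ be continuous. If $\mathcal A$ is monotone or $C$ is compact, then there is $x\in C$ with $(\mathcal A(x),x'-x)_{\mathcal H}\ge0$ for all $x'\in C$.*

The monotone case is contained in [12, Chap. III, Theorem 1.4]. The compact case follows from Schauder's theorem applied to $x\mapsto\operatorname{proj}_C(x-\mathcal A(x))$.

**Lemma A.4 (Sum rule; [20, Theorem 2.8.3])** *Let $D\colon Z\to Y$ be a bounded linear map between Banach spaces, and let $\psi$ and $\omega$ be proper convex functions on $Z$ and $Y$. Suppose that $\omega$ is finite and continuous at some point of $D(\operatorname{dom}\psi)$. If $0$ minimizes $\psi+\omega\circ D$, then there is $\mu\in\partial\omega(0)$ such that $0$ minimizes $\psi+\langle\mu,D\,\cdot\rangle$.*
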